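# Is Distance Message Passing Stable on Point Clouds of Every Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks that read only pairwise distances identify every point cloud in $\mathbb R^d$ once they pass messages between $(d-1)$-tuples. This guarantee is exact, and it does not say whether large clouds with similar representations have similar shapes. We answer this question with bounds independent of the number of points. For bounded clouds with nondegenerate covariance we prove three results. 1. At order $d$, the distance measured by Lipschitz networks is equivalent, up to constants, to the Gromov–Wasserstein distance. 2. At every lower order this equivalence fails, for every fixed depth. 3. At order $d-1$, network distance $\varepsilon$ implies that the aligned clouds agree on smooth observables within $O(\sqrt\varepsilon)$, and the exponent is optimal. A Hölder bound remains valid without the covariance assumption. Consequently, three rounds of second-order message passing are complete and universal for arbitrary 3D shapes, including surfaces and densities.

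## 1 Introduction

Distance graph neural networks (DisGNNs) treat a point cloud as a complete graph weighted by Euclidean distance. Node-level DisGNNs confuse some 3D clouds [1, 2], but tuple-level ones do not. Li et al. [1] showed this by trilateration: three anchors locate each point up to a mirror image, and comparing several mirrors removes the ambiguity. Delle Rose et al. [3] proved that three rounds at order $d-1$ suffice in $\mathbb R^d$. In three dimensions this is the second-order model used in practice.

However, data are noisy, and the same shape is sampled at many resolutions. A model can only exploit a difference between shapes if that difference has a noticeable effect on its features. The reconstructions in [1, 3] test exact coincidences and recover points successively, so they give no bound on this effect that survives as clouds grow.

This raises the following question: **at which order do similar representations force similar shapes, uniformly in the number of points, and at what rate?**

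We first construct concentric-shell counterexamples showing that completeness does not give linear stability. We then prove the matching positive results. For nondegenerate clouds in $\mathbb R^3$, with shapes compared through smooth observables, the answer is as follows.

| Order | Worst-case shape error at network distance $\varepsilon$ |
|---|---|
| 1 | does not tend to zero [1, 2] |
| 2 | $\Theta(\sqrt\varepsilon)$ |
| 3 or more | $\Theta(\varepsilon)$ |

The main work is the upper bound in the second row. As in [1], trilateration leaves one mirror choice per point. This splits the cloud into points that stay and points that flip. We show that a noticeable asymmetry in either part forces the other part close to a system of equally spaced mirrors. A parity argument then shows that both parts cannot be asymmetric. The error is reset at every step of this argument, so it does not accumulate.

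## 2 Related Work

**Complete geometric models.** Besides [1, 3], complete models and descriptors are given in [4–7]. We take the mirror viewpoint and the use of complementary vertex sets on concentric shells from [1]. We take the use of the barycenter as a free anchor from [3, 6].

**Stability.** Widdowson and Kurlin [6] give complete invariants that are Lipschitz continuous in the cloud. Our question concerns the inverse direction. Davidson and Dym [8] study lower Hölder bounds for multiset and graph networks. Closest to us, Sverdlov and Dym [9] study clouds of fixed size. They show that the Procrustes and hard Gromov–Wasserstein metrics are not bi-Lipschitz equivalent, and they modify invariant networks to obtain bi-Lipschitz models. Our counterexample lies in a class where the Procrustes and Gromov–Wasserstein distances *are* equivalent, so it shows a different obstruction. To our knowledge, no size-independent inverse bound was known for DisGNNs of order $d-1$.

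**Weisfeiler–Leman distances.** Nested optimal transport turns the WL test into a distance [10, 11], which describes the separating power of message passing [12]. We use its tuple version. Chen et al. [10] bound their WL distance above by a Gromov–Wasserstein distance [13]. We determine when the reverse inequality holds for nondegenerate Euclidean clouds. Continuity across input sizes is also the basis of the transferability theory in [14].

## 3 Preliminaries

Throughout, $d\ge2$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ unless indicated.

**Clouds and shape distances.** Let $\mathcal P$ be the set of finitely supported probability measures on the closed unit ball of $\mathbb R^d$ with mean zero. An ordinary $N$-point cloud has weights $1/N$. For $0<\kappa\le1$, let $\mathcal P_\kappa\subset\mathcal P$ consist of the clouds with covariance at least $\kappa I$.

Write $\Pi(\mu,\nu)$ for the set of couplings, $W_1$ for the Wasserstein distance, and $\|f\|_j=\max_{1\le i\le j}\sup\|D^if\|$. We compare shapes by
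$$
\begin{aligned}
\mathrm{PW}(\mu,\nu)&=\min_{g\in O(d)}W_1(\mu,g\nu),\\
\mathrm{GW}(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\iint\big||u-u'|-|v-v'|\big|\,d\pi(u,v)\,d\pi(u',v'),\\
\mathrm{SM}(\mu,\nu)&=\min_{g\in O(d)}\ \sup_{\|f\|_3\le1}\int f\,d(\mu-g\nu).
\end{aligned}
$$
These are the Procrustes–Wasserstein, Gromov–Wasserstein and smooth distances. Clearly $\mathrm{SM}\le\mathrm{PW}$ and $\mathrm{GW}\le2\,\mathrm{PW}$. Up to a constant, $\mathrm{SM}$ also dominates the aligned maximum mean discrepancy of a fixed Gaussian kernel.

**Networks.** For a tuple $x$, let $E(x)$ be its distance matrix, and let $x[i\leftarrow u]$ be $x$ with entry $i$ replaced by $u$. A DisGNN of order $k$ is the folklore model of [1] with mean aggregation. On $k$-tuples it computes $h^0_x=F_0(E(x))$ and
$$
h^{t+1}_x=F_{t+1}\Big(h^t_x,\ \int G_t\big(E(x,u),h^t_{x[1\leftarrow u]},\dots,h^t_{x[k\leftarrow u]}\big)\,d\mu(u)\Big).
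$$
After $T$ rounds it outputs the scalar $\mathcal M(\mu)=F_{\rm out}\big(\int G_{\rm out}(h^T_x)\,d\mu^k\big)$. All maps are Lipschitz and have arbitrary finite width. The network is *nonexpansive* if they are all 1-Lipschitz in the sup norm.

**The network distance.** For tuples $x,y$ from the supports of $\mu,\nu$, put $\mathrm{dis}(x,y)=\|E(x)-E(y)\|_\infty$. Define $D_0=\mathrm{dis}$, and let $D_{t+1}(x,y)$ be the larger of $D_t(x,y)$ and
$$
\min_{\pi\in\Pi(\mu,\nu)}\int\max\Big\{\mathrm{dis}\big((x,u),(y,v)\big),\ \max_iD_t\big(x[i\leftarrow u],y[i\leftarrow v]\big)\Big\}\,d\pi(u,v).\tag{1}
$$
Let $\mathrm{WL}_{k,T}(\mu,\nu)$ be the least mean of $D_T$ over couplings of $\mu^k$ and $\nu^k$.

**Proposition 3.1.** *$\mathrm{WL}_{k,T}(\mu,\nu)$ is the maximum of $|\mathcal M(\mu)-\mathcal M(\nu)|$ over nonexpansive networks of order $k$ with $T$ rounds. Moreover, $\mathrm{WL}_{k,T}\le C_{k,T}\,\mathrm{GW}$.*

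## 4 Revisiting the Completeness of Low-Order DisGNNs

Split the vertices of a cube by parity, as in the gadget of [15]:
$$
H_\pm=\{s/\sqrt d:\ s\in\{\pm1\}^d,\ s_1\cdots s_d=\pm1\}.
$$
Call $Q=\{\pm e_1,\dots,\pm e_d\}$ the *frame*, and write $U(\cdot)$ for the uniform measure. For $0<m\le1/2$, add two light shells to the frame:
$$
\begin{aligned}
\mu_m&=(1-m)U(Q)+\tfrac m2U(\tfrac13H_+)+\tfrac m2U(\tfrac23H_+),\\
\nu_m&=(1-m)U(Q)+\tfrac m2U(\tfrac13H_+)+\tfrac m2U(\tfrac23H_-).
\end{aligned}
$$
Both clouds lie in $\mathcal P_{1/(2d)}$. A network of order below $d$ cannot hold all $d$ axes while reading a shell point. To detect the parity it must meet two shell points, which is much rarer.

**Theorem 4.1.** *For $1\le k\le d-1$ and every $T$,*
$$
\mathrm{WL}_{k,T}(\mu_m,\nu_m)\le(T+k)^2m^2,
$$
*while each of $\mathrm{SM}$, $\mathrm{PW}$ and $\mathrm{GW}$ between these clouds is $\gtrsim m$.*

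For large $N\equiv2^d\pmod{2d}$ and $m=2^d/N$, these are equally weighted $N$-point clouds with repeated frame points. An arbitrarily small perturbation makes the points distinct. Thus $\mathrm{GW}/\mathrm{WL}_{k,T}$ can be $\gtrsim N/(T+k)^2$, and bounded distortion would require $\Omega(\sqrt N)$ rounds. The proof is in Appendix A.

## 5 Size-Independent Stability of DisGNNs

We now give the positive results. Their proofs are in Appendix B.

### 5.1 Linear Stability at Order $d$

With $d$ anchors and the barycenter, trilateration has no mirror ambiguity, and a direct error analysis applies.

**Theorem 5.1.** *If $k\ge d$, $T\ge2$, $\mu\in\mathcal P_\kappa$ and $\nu\in\mathcal P$, then*
$$
\mathrm{PW}(\mu,\nu)\lesssim\kappa^{-3d}\,\mathrm{WL}_{k,T}(\mu,\nu).
$$

Combine this with Proposition 3.1 and Theorem 4.1. For fixed $T\ge2$ and $\kappa\le1/(2d)$, **$\mathrm{WL}_{k,T}$ is bi-Lipschitz equivalent to $\mathrm{GW}$ on $\mathcal P_\kappa$ if and only if $k\ge d$.** The same holds with $\mathrm{PW}$ in place of $\mathrm{GW}$.

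### 5.2 Square-Root Stability at Order $d-1$

Our main theorem shows that the shells of Section 4 are the worst case for smooth observables.

**Theorem 5.2.** *Let $\mu\in\mathcal P_\kappa$, $\nu\in\mathcal P$ and $\eta>\kappa^{-3(d-1)}\,\mathrm{WL}_{d-1,3}(\mu,\nu)$. Then*
$$
\mathrm{SM}(\mu,\nu)\lesssim\eta^{1/2},\qquad \mathrm{PW}(\mu,\nu)\lesssim\eta^{1/4}\log(2+1/\eta).
$$

By Theorem 4.1, the exponent $1/2$ cannot be improved at any fixed depth.

### 5.3 Completeness and Universality for Arbitrary Shapes

The exponents $1$ and $1/2$ need the covariance assumption (Remark A.1). Stability itself does not.

**Theorem 5.3.** *For all $\mu,\nu\in\mathcal P$,*
$$
\mathrm{PW}(\mu,\nu)\lesssim\mathrm{WL}_{d-1,3}(\mu,\nu)^{1/(3d+2)}.
$$

Let $\overline{\mathcal P}$ be the space of all centered Borel probability measures on the unit ball, with the metric $W_1$.

**Corollary 5.4.** *DisGNNs of order $d-1$ with three rounds have the following properties.*

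1. *(**Completeness**) They separate any two non-congruent elements of $\overline{\mathcal P}$.*
2. *(**Universality**) They approximate every continuous $O(d)$-invariant function uniformly on $\overline{\mathcal P}$. In particular, one network attains a prescribed accuracy on clouds of all sizes.*

## 6 Conclusions and Limitations

**Conclusions.** For nondegenerate clouds, the least order with size-independent linear stability is exactly $d$. Order $d-1$ loses exactly a square root on smooth observables, and it remains complete for continuous shapes. In three dimensions, third-order models therefore have a provable advantage over second-order ones, although both are complete.

**Limitations.** At order $d-1$ the exponent is sharp for $\mathrm{SM}$. For $\mathrm{PW}$ we only place it between $1/4$ and $1/2$. We have not optimized Theorem 5.3 or the dependence on $\kappa$. The results concern the class of Lipschitz networks with mean aggregation, and they give no bounds on width or training.

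## A Counterexamples

**Proof of Theorem 4.1.**

**Step 1. Two couplings.** Call tuples $x,y$ *related* if $y=gx$ for a diagonal sign matrix $g$. For related tuples, couple the frames by $g$ and the shells arbitrarily. The extended tuples are then related whenever the new point is in the frame.

If $x$ consists of at most $d-1$ frame points, we can do better. Some axis is unused, so there are sign matrices $g_+,g_-$, of determinants $+1$ and $-1$, that both send $x$ to $y$. Couple the frames and the inner shells by $g_+$, and the outer shells by $g_-$. Now the extended tuples are always related.

**Step 2. The network distance.** Let $b_t$ be the maximum of $D_t$ over related $k$-tuples, and $a_t$ the maximum over related $k$-tuples of frame points. We have $a_0=b_0=0$, and always $D_t\le2$. Step 1 gives
$$
b_{t+1}\le b_t+2m,\qquad a_{t+1}\le a_t+mb_t.
$$
Hence $b_T\le2Tm$ and $a_T\le T^2m^2$.

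Couple $\mu_m^k$ and $\nu_m^k$ one entry at a time by Step 1, continuing arbitrarily if the tuples cease to be related. They remain related unless at least two shell points occur. Therefore
$$
\mathrm{WL}_{k,T}\le a_T+km\,b_T+2\tbinom k2m^2\le(T+k)^2m^2.
$$

**Step 3. The shape distances.** The supports $X,Y$ of $\mu_m,\nu_m$ do not depend on $m$. No orthogonal map sends $Y$ into $X$. Such a map would send each shell onto the shell of equal radius, but the two shells of $X$ share rays from the origin and those of $Y$ do not.

The function $f(u)=e^{-|u|^2/2}\prod_{x\in X}|u-x|^2$ has bounded derivatives, vanishes on $X$, and is positive elsewhere. By compactness, $\min_{g\in O(d)}\sum_{y\in Y}f(gy)>0$. Every atom of $\nu_m$ has mass at least $m/2^d$, so $\mathrm{PW}\ge\mathrm{SM}\gtrsim m$. Finally, $\mathrm{GW}\gtrsim\mathrm{PW}$ for these clouds by Proposition 3.1 and Theorem 5.1. ∎

**Remark A.1.** Take the icosahedral pair of [1]. These are two non-congruent sets, each made of three antipodal pairs of unit vectors, in which all points have the same list of inner products. Give each set mass $m$, and put mass $1-m$ at the origin. Then $\mathrm{SM}\gtrsim m$ as in Step 3.

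Tuples with equal Gram matrices and at most one nonzero entry can be extended by a coupling that preserves equality of Gram matrices. By induction on $t$, tuples with equal Gram matrices and $j\le2$ nonzero entries have $D_t=O_{k,t}(m^{3-j})$. Hence $\mathrm{WL}_{k,T}=O_{k,T}(m^3)$ at every order.

## B Proofs

### B.1 Proof of Proposition 3.1

For a nonexpansive network, induction gives $\|h^t_x-h^t_y\|_\infty\le D_t(x,y)$. Its outputs therefore differ by at most $\mathrm{WL}_{k,T}$.

For the converse, let $F_0$ be the identity, and suppose equality holds at round $t$ for all $x,y$. Then (1) is the Wasserstein distance, in the sup norm, between the two laws of the argument of $G_t$. By Kantorovich duality a 1-Lipschitz function attains it. Give $G_t$ one such coordinate for each of the finitely many pairs $(x,y)$, and let $F_{t+1}$ concatenate its inputs. Equality then holds at round $t+1$. One more use of duality gives the readout.

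Finally, let $\pi$ be optimal for $\mathrm{GW}$, and use it in every instance of (1). The means $w_t=\int D_t\,d\pi^k$ satisfy
$$
w_0\le k^2\,\mathrm{GW},\qquad w_{t+1}\le(k+1)w_t+(k+1)^2\,\mathrm{GW}.
$$
This proves the last claim. ∎

### B.2 Trilateration with Errors

Fix $T\ge2$ and $\varepsilon>\mathrm{WL}_{k,T}(\mu,\nu)$. For tuples of equal length put
$$
\mathrm{gr}(x,y)=\max_{i,j}|\langle x_i,x_j\rangle-\langle y_i,y_j\rangle|.
$$

**Lemma B.1.** *For $t\ge1$, a coupling attaining (1) satisfies*
$$
\mathbb E\,\mathrm{gr}\big((x,u),(y,v)\big)\lesssim D_{t+1}(x,y)+\varepsilon.
$$

*Proof.* Put $V_\mu=\int|u|^2d\mu$. Since $\mu$ is centered, $\int|x_i-u|^2d\mu=|x_i|^2+V_\mu$. Distances are at most 2, so
$$
\big||x_i|^2+V_\mu-|y_i|^2-V_\nu\big|\le4D_1(x,y).
$$
Averaging over the coupling that defines $\mathrm{WL}_{k,T}$ gives $|V_\mu-V_\nu|\le2\varepsilon$. Thus $\big||x_i|^2-|y_i|^2\big|\le4D_1(x,y)+2\varepsilon$. Apply this also to $x[1\leftarrow u]$ and $y[1\leftarrow v]$, use $D_1\le D_t$, and recover the inner products by polarization. ∎

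For $0<\rho\le1$, call a tuple *$\rho$-independent* if each entry has distance at least $\rho$ from the linear span of the earlier entries.

**Lemma B.2.** *Let $x,y$ be $j$-tuples in the unit ball, with $x$ being $\rho$-independent. Apply an orthogonal map to each cloud so that $x_i,y_i\in\mathrm{span}(e_1,\dots,e_i)$, with nonnegative $i$-th coordinates. Then, for $i\le j$ and all $u,v$ in the ball,*
$$
|u^{(i)}-v^{(i)}|\lesssim\rho^{-2i}\,\mathrm{gr}\big((x_1,\dots,x_i,u),(y_1,\dots,y_i,v)\big).
$$

*Proof.* Let $\gamma$ be the Gram error on the right, and put $a=x_i^{(i)}\ge\rho$ and $b=y_i^{(i)}\ge0$. We use induction on $i$. The hypothesis controls the earlier coordinates of both $u-v$ and $x_i-y_i$. Subtracting their contributions from the inner products gives
$$
|au^{(i)}-bv^{(i)}|+|a^2-b^2|\lesssim\rho^{2-2i}\gamma.
$$
Now use $|a-b|\le|a^2-b^2|/\rho$ and $a|u^{(i)}-v^{(i)}|\le|au^{(i)}-bv^{(i)}|+|a-b|$. ∎

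**Choosing anchors.** If a property of $x$ has $\mu^k$-probability at least $w$, then some pair $(x,y)$ with that property has $D_T(x,y)\le\varepsilon/w$.

Suppose $\mu\in\mathcal P_\kappa$, and put $\rho=\kappa/2$. For any proper subspace $V$,
$$
\kappa\le\int\mathrm{dist}(u,V)^2d\mu\le\rho^2+\mu\{\mathrm{dist}(u,V)\ge\rho\}.
$$
The last probability is therefore at least $\rho$. Hence the first $j\le d$ entries of a random tuple are $\rho$-independent with probability at least $\rho^j$.

**Proof of Theorem 5.1.** Choose $(x,y)$ such that $(x_1,\dots,x_d)$ is $\rho$-independent and $D_2(x,y)\le\rho^{-d}\varepsilon$. Align the clouds by Lemma B.2. The coupling of Lemma B.1 then has $\mathbb E|u-v|\lesssim\rho^{-3d}\varepsilon$. ∎

### B.3 Resolving the Mirror Ambiguity

Write points of $\mathbb R^d$ as $(\ell,z)\in\mathbb R^{d-2}\times\mathbb C$, with $z=re^{i\theta}$ and $\tau=r^2$. Let $R(\ell,z)=(\ell,\bar z)$.

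**Proposition B.3.** *Let $\mu,\nu\in\mathcal P$ and $\eta>0$. Let $(u,v)$ be a coupling of $\mu,\nu$. Conditionally on $(u,v)$, let $(u',v')$ again be a coupling of $\mu,\nu$. Suppose that each of*
$$
\begin{gathered}
|\ell_u-\ell_v|,\qquad|\tau_u-\tau_v|,\qquad|\mathrm{Re}\,z_u-\mathrm{Re}\,z_v|,\\
|\ell_{u'}-\ell_{v'}|,\qquad|\tau_{u'}-\tau_{v'}|,\qquad|\mathrm{Re}(z_u\bar z_{u'})-\mathrm{Re}(z_v\bar z_{v'})|
\end{gathered}\tag{2}
$$
*has mean at most $\eta$. Then there is $g\in\{I,R\}$ such that, for every $f$ with $\|f\|_3<\infty$,*
$$
\Big|\int f\,d(\mu-g\nu)\Big|\lesssim\sqrt\eta\,\sum_{n\ge1}\min\Big\{\frac{\|f\|_2}n,\frac{\|f\|_3}{n^2}\Big\}.\tag{3}
$$

*Proof.* We may assume $\eta\le1$. The proof has four steps.

**Step 1. Split the cloud by mirror choice.** Choose a sign $\sigma=\sigma(u,v)$ with $\sigma\,\mathrm{Im}\,z_u\,\mathrm{Im}\,z_v\ge0$. Put $\tilde u=u$ if $\sigma=1$, and $\tilde u=Ru$ otherwise. We have $(\mathrm{Im}\,z)^2=\tau-(\mathrm{Re}\,z)^2$ and $(|a|-|b|)^2\le|a^2-b^2|$. Hence
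$$
\mathbb E|\tilde u-v|\lesssim\sqrt\eta.\tag{4}
$$
Let $\mu_\pm$ be the law of $u$ restricted to the event $\sigma=\pm1$. Then $\mu=\mu_++\mu_-$, and $\nu$ is within $O(\sqrt\eta)$ of $\mu_++R\mu_-$ in $W_1$.

It remains to show that one of $\mu_\pm$ is nearly symmetric under $R$. The two play interchangeable roles, because replacing $\nu$ by $R\nu$ and $\sigma$ by $-\sigma$ preserves the hypotheses.

**Step 2. Asymmetry of one part confines the other.** An *$L$-profile*, for $L\ge1$, is an $L$-Lipschitz function $\varphi(\ell,\tau)$ on $\{|\ell|\le1\}\times[0,1]$ with $|\varphi|\le\tau$. Define
$$
e_\pm(n)=\int\tau\,|\sin n\theta|\,d\mu_\pm.
$$
This measures how far $\mu_\pm$ is from the mirrors $\theta\in(\pi/n)\mathbb Z$.

Set $\delta=C_0\sqrt\eta$, with $C_0=C_0(d)$ large. We claim that, for every $n\ge1$ and every $L$-profile $\varphi$,
$$
\Big|\int\varphi\sin n\theta\,d\mu_\pm\Big|\ge(n+L)\delta\quad\Longrightarrow\quad e_\mp(n)\le n\delta.\tag{5}
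$$

Let $\mathsf T_n$ be the Chebyshev polynomial, so $|\mathsf T_n|\le1$ and $|\mathsf T_n'|\le n^2$ on $[-1,1]$. Consider
$$
K(\tau,\ell',\tau',c)=\tau\,\varphi(\ell',\tau')\,\mathsf T_n\big(c/\sqrt{\tau\tau'}\big)
$$
on the convex set where $|\ell'|\le1$, $\tau,\tau'\in[0,1]$ and $c^2\le\tau\tau'$. Set $K=0$ when $\tau\tau'=0$. This function is continuous. Since $|\varphi|\le\tau'$, its partial derivatives in $\tau,\ell',\tau',c$ are bounded almost everywhere by
$$
1+n^2/2,\qquad L,\qquad L+n^2/2,\qquad n^2,
$$
respectively. Thus $K$ is $O(n^2+L)$-Lipschitz.

At $c=\mathrm{Re}(z_u\bar z_{u'})$, the kernel equals $\tau_u\varphi(u')\cos n(\theta_u-\theta_{u'})$. Its mean over $u'$ is $C(u)A_\mu+S(u)B_\mu$, where
$$
C=\tau\cos n\theta,\quad S=\tau\sin n\theta,\quad A_\mu=\int\varphi\cos n\theta\,d\mu,\quad B_\mu=\int\varphi\sin n\theta\,d\mu.
$$
Conditioning on $(u,v)$ and using (2) gives
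$$
\mathbb E\big|C(u)A_\mu+S(u)B_\mu-C(v)A_\nu-S(v)B_\nu\big|\lesssim(n^2+L)\eta.
$$
Setting the first argument of $K$ to 1 shows that $\varphi\cos n\theta$ is $O(n^2+L)$-Lipschitz in $(\ell,\tau,\mathrm{Re}\,z)$. The same applies to $C$, whose profile is $\tau$. So $|A_\mu-A_\nu|$ and $\mathbb E|C(u)-C(v)|$ are both $O((n^2+L)\eta)$. Since $|A_\mu|,|A_\nu|,|C|\le1$, we may remove the cosine terms:
$$
\mathbb E|S(u)B_\mu-S(v)B_\nu|\lesssim(n^2+L)\eta.\tag{6}
$$

Put $B_\pm=\int\varphi\sin n\theta\,d\mu_\pm$, and note that $|B_-|\le e_-(n)$. The functions $S$ and $\varphi\sin n\theta$ are odd under $R$. On the ball, their Lipschitz constants are $O(n)$ and $O(n+L)$. By (4),
$$
\mathbb E|S(v)-\sigma S(u)|\lesssim n\sqrt\eta,\qquad B_\nu=B_+-B_-+O\big((n+L)\sqrt\eta\big).
$$
Also $B_\mu=B_++B_-$.

Suppose $|B_+|\ge(n+L)\delta$. For large $C_0$, it follows that $|B_\mu+B_\nu|\ge|B_+|$ and $|B_\nu|\le2|B_+|+e_-(n)$. Take absolute values in
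$$
S(u)(B_\mu+B_\nu)=\big[S(u)B_\mu-S(v)B_\nu\big]+B_\nu\big[S(v)+S(u)\big],
$$
and integrate over the event $\sigma=-1$. With (6), this gives
$$
e_-(n)\,|B_+|\lesssim(n^2+L)\eta+n\sqrt\eta\,\big(|B_+|+e_-(n)\big).
$$
For large $C_0$, the term $n\sqrt\eta\,e_-(n)$ is absorbed on the left. Since $n^2+L\le n(n+L)$, we obtain $e_-(n)\lesssim n\sqrt\eta$, with a constant independent of $C_0$. This proves (5) for one sign, and the other follows by symmetry.

We also need a linear version. If $\chi(\ell)$ is 1-Lipschitz and $|\chi|\le1$, then
$$
\Big|\int\chi\,\mathrm{Im}\,z\,d\mu_\pm\Big|\ge2\delta\quad\Longrightarrow\quad\int|\mathrm{Im}\,z|\,d\mu_\mp\le\delta.\tag{7}
$$
The proof is the same, with $n=L=1$ and the Lipschitz kernel $K=c\,\chi(\ell')$. Here $C=\mathrm{Re}\,z$, $S=\mathrm{Im}\,z$, $A_\mu=\int\chi C\,d\mu$ and $B_\mu=\int\chi S\,d\mu$.

**Step 3. Both parts cannot be asymmetric.** Call $\mu_\pm$ *asymmetric* if $|\int\varphi\sin n\theta\,d\mu_\pm|\ge60n\delta$ for some $n\ge1$ and some $n$-profile $\varphi$.

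Suppose both parts are asymmetric, with witnesses $(p,\varphi)$ for $\mu_+$ and $(q,\psi)$ for $\mu_-$. By symmetry assume $q\le p$. For $n\in\mathbb Z$ put
$$
\alpha(n)=\int\varphi\sin n\theta\,d\mu_+,\qquad\beta(n)=\int\psi\sin n\theta\,d\mu_-.
$$
These functions are odd, while $e_\pm$ are even and subadditive. The identity $\sin(n+2j)\theta-\sin n\theta=2\cos(n+j)\theta\,\sin j\theta$ gives
$$
|\alpha(n+2j)-\alpha(n)|\le2e_+(j),\qquad|\beta(n+2j)-\beta(n)|\le2e_-(j).\tag{8}
$$
Moreover, $|\alpha|\le e_+$ and $|\beta|\le e_-$.

*Reduction to a cyclic group.* By (5), $e_+(q)\le q\delta$. Write $p=2iq+a$ with $0\le a<2q$. By (8), both $\alpha(a)$ and $\alpha(a-2q)$ differ from $\alpha(p)$ by at most $2(i+1)q\delta\le3p\delta$. Therefore
$$
|\alpha(a)|\ge57p\delta,\qquad|\alpha(2q-a)|\ge57p\delta.\tag{9}
$$
In particular $a\ne0$. Now (5) gives $e_-(a)\le a\delta$ and $e_-(2q-a)\le(2q-a)\delta$. Thus both $e_+(2q)$ and $e_-(2q)$ are at most $2q\delta$.

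For $j\in\mathbb Z/2q\mathbb Z$, define $E_\pm(j)=e_\pm(j)/(q\delta)$, using the representative in $[0,2q)$. Then
$$
E_\pm(j+j')\le E_\pm(j)+E_\pm(j')+2,\qquad E_-(a)\le2.\tag{10}
$$

*Resetting the error.* We claim that
$$
E_-(j)\le22\ \Longrightarrow\ E_+(2j)\le8,\qquad\quad E_+(j)\le8\ \Longrightarrow\ E_-(2j)\le10.\tag{11}
$$
Take $0\le j<2q$. Under the first hypothesis, (8) gives $|\beta(q+2j)|\ge16q\delta$. Since $q+2j<5q$, (5) gives $e_+(q+2j)\le5q\delta$. Hence $e_+(2j)\le6q\delta$.

Under the second hypothesis, (8) and (9) give $|\alpha(a+2j)|\ge41p\delta$. Since $a+2j<6q$, (5) gives $e_-(a+2j)\le6q\delta$. Hence $e_-(2j)\le8q\delta$. In both cases, reducing $2j$ modulo $2q$ costs at most $2q\delta$. This proves (11).

We now show by strong induction that $E_-(ia)\le22$ for every integer $i\ge0$. This is clear for $i=0$. For $i\ge1$, write $i=4i'+b$ with $0\le b\le3$, so that $i'<i$. The two implications in (11) give $E_-(4i'a)\le10$. By (10), each further addition of $a$ costs at most 4. This completes the induction. Applying (11) once more, we have
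$$
E_-(ia)\le22\quad\text{and}\quad E_+(2ia)\le8\qquad\text{for all }i\ge0.
$$

*Parity.* If $a$ has even order in $\mathbb Z/2q\mathbb Z$, then some multiple of $a$ equals $q$. This gives $|\beta(q)|\le22q\delta$, contradicting the choice of $q$. If $a$ has odd order, then $a=2ia$ in this group for some $i\ge0$. This gives $|\alpha(a)|\le8q\delta$, contradicting (9).

**Step 4. Sum the frequencies.** By symmetry, assume that $\mu_-$ is not asymmetric. If $\int|\mathrm{Im}\,z|\,d\mu_+\le\delta$, then Step 1 gives $W_1(\mu,R\nu)\lesssim\delta$, and (3) follows. Otherwise, (7) gives $|\int\chi\,\mathrm{Im}\,z\,d\mu_-|<2\delta$ for every $\chi$ allowed there. We prove (3) with $g=I$ in this case.

Let $\tilde f=f-f(\ell,0)-\nabla_zf(\ell,0)\cdot z$, and let $f_n(\ell,\tau)$ be the $n$-th sine coefficient of $\tilde f$ in $\theta$. Then
$$
f-f\circ R=2\,\partial_{\mathrm{Im}\,z}f(\ell,0)\,\mathrm{Im}\,z+2\sum_{n\ge1}f_n\sin n\theta.\tag{12}
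$$
We have $|\nabla_z\tilde f|\le\|f\|_2\,r$. For $j=2,3$ and $r\le1$, the chain rule therefore gives
$$
|\partial_\theta^j\tilde f|\lesssim\|f\|_j\,r^2,\qquad|\partial_\theta^{j-1}\partial_r\tilde f|\lesssim\|f\|_j\,r,\qquad|\partial_\theta^{j-1}\nabla_\ell\tilde f|\lesssim\|f\|_j.
$$
Let $\lambda_n$ be the $n$-th summand in (3). Integrate by parts in $\theta$, and use $\partial_\tau=(2r)^{-1}\partial_r$. This shows that $|f_n|\lesssim\lambda_n\tau/n$, and that $f_n$ is $O(\lambda_n)$-Lipschitz in $(\ell,\tau)$. So $f_n$ is $O(\lambda_n/n)$ times an $n$-profile. Since $\mu_-$ is not asymmetric,
$$
\Big|\int f_n\sin n\theta\,d\mu_-\Big|\lesssim\lambda_n\delta.
$$
The first term of (12) contributes $O(\|f\|_2\,\delta)=O(\lambda_1\delta)$, and the series converges uniformly. Finally, Step 1 gives
$$
\int f\,d(\mu-\nu)=\int(f-f\circ R)\,d\mu_-+O(\|f\|_1\sqrt\eta).
$$
This proves (3). ∎

### B.4 Proof of Theorems 5.2 and 5.3

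Let $k=d-1$ and $\varepsilon>\mathrm{WL}_{k,3}(\mu,\nu)$. For $0<\rho\le1$, put $\eta=\rho^{-3k}\varepsilon$.

**From anchors to shapes.** Suppose $x$ is a $\rho$-independent $k$-tuple with $D_3(x,y)\le\rho^{-k}\varepsilon$. Align the clouds by Lemma B.2. Draw $(u,v)$ from a coupling attaining (1) for $(x,y)$ with $t=2$. Then
$$
\mathbb E\,D_2\big(x[k\leftarrow u],y[k\leftarrow v]\big)\le\rho^{-k}\varepsilon.
$$
Given $(u,v)$, draw $(u',v')$ from a coupling attaining (1) for these new tuples with $t=1$. By Lemma B.1, both extensions have mean Gram error $O(\rho^{-k}\varepsilon)$.

The first extension contains all $d-1$ anchors. Lemma B.2 therefore bounds the means of $|\ell_u-\ell_v|$ and $|\mathrm{Re}\,z_u-\mathrm{Re}\,z_v|$ by $O(\eta)$. The second extension retains the first $d-2$ anchors, so the same bound holds for $|\ell_{u'}-\ell_{v'}|$. The other quantities in (2) are controlled through
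$$
\tau_u=|u|^2-|\ell_u|^2,\qquad\mathrm{Re}(z_u\bar z_{u'})=\langle u,u'\rangle-\langle\ell_u,\ell_{u'}\rangle.
$$
Hence (3) holds, and $\mathrm{SM}(\mu,\nu)\lesssim\sqrt\eta$.

Next, mollify a 1-Lipschitz function at scale $s\le1/2$. This changes it by $O(s)$, and the result $f$ has $\|f\|_2\lesssim s^{-1}$ and $\|f\|_3\lesssim s^{-2}$. By (3) and Kantorovich duality,
$$
\mathrm{PW}(\mu,\nu)\lesssim s+\sqrt\eta\,s^{-1}\log(1/s).
$$
Take $s=\eta^{1/4}$ if $\eta\le1/16$, and use $\mathrm{PW}\le2$ otherwise. We obtain
$$
\mathrm{PW}(\mu,\nu)\lesssim\eta^{1/4}\log(2+1/\eta).\tag{13}
$$

**Theorem 5.2.** By Section B.2, the required anchors exist with $\rho=\kappa/2$. ∎

**Theorem 5.3.** We may assume $\varepsilon\le1$. Put $\rho=\varepsilon^{1/(3d+2)}$, so that $\eta=\rho^5$.

Call a $\rho$-independent tuple of length $0\le j\le k$ *terminal* if $j=k$, or if its span $V$ satisfies $\mu\{\mathrm{dist}(u,V)\ge\rho\}<\rho$. A nonterminal $\rho$-independent tuple extends to a longer one with probability at least $\rho$. So a random $k$-tuple has a terminal prefix with probability at least $\rho^k$. Choose such an $x$, together with $y$ satisfying $D_3(x,y)\le\rho^{-k}\varepsilon$.

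If the prefix has length $k$, then (13) gives $\mathrm{PW}\lesssim\rho$. Suppose it has length $j<k$. Align the prefixes, and couple $(u,v)$ by Lemma B.1. By Lemma B.2, the first $j$ coordinates agree within $O(\eta)$ in mean. So do the squared lengths of the remaining parts $u^\perp,v^\perp$. Since the prefix is terminal, $\mathbb E|u^\perp|\le2\rho$, and hence $\mathbb E|v^\perp|\lesssim\rho+\sqrt\eta$. Again $\mathrm{PW}\lesssim\rho$. Letting $\varepsilon$ decrease to $\mathrm{WL}_{k,3}$ completes the proof. ∎

### B.5 Proof of Corollary 5.4

The last recursion in Section B.1 applies equally to $\int\|h^t_x-h^t_y\|_\infty\,d\pi^k$, for any coupling $\pi$ of Borel measures. Thus every network is $W_1$-Lipschitz on $\overline{\mathcal P}$. For nonexpansive networks of order $d-1$ with three rounds, the constant depends only on $d$.

Suppose $\mathrm{PW}(\mu,\nu)=\Delta>0$. Partition the ball into small cells, and move the mass of each cell to its barycenter. This gives $\mu',\nu'\in\mathcal P$ within any prescribed distance $s<\Delta/4$ of $\mu,\nu$. By Theorem 5.3 and Proposition 3.1, some nonexpansive network separates $\mu'$ and $\nu'$ by $\gtrsim\Delta^{3d+2}$. Its outputs change by only $O(s)$ on passing to $\mu$ and $\nu$. For small $s$ it therefore separates them too.

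The quotient $\overline{\mathcal P}/O(d)$ is compact. Network outputs include the constants. They are closed under linear combinations and products, because networks can be run in parallel and their outputs are bounded. The Stone–Weierstrass theorem now gives universality. ∎
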